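# An exponential lower bound for black-box merit function minimization in infinite-dimensional SOCCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Pan and Chen reduced the second-order cone complementarity problem (SOCCP) in a Hilbert space to the minimization of a smooth function $f(x)=\Psi_t(x,T(x))$, $0<t<2$, whose stationary points are solutions when $T$ is monotone. We study what this reduction offers to an algorithm that sees only local information on $f$. We consider monotone $T$ such that $T$ and its derivative are $L$-Lipschitz, $\|T(0)\|\le1$, and a solution lies in the unit ball. In infinite dimension, for every $L>0$ and all small $\varepsilon$, any such algorithm, deterministic or randomized, needs $\exp(c/\varepsilon)$ queries in the worst case to reach $f^{1/2}\le\varepsilon$. For $L<1$, a penalized gradient method needs at most $\exp(C/\varepsilon)$ queries. Thus, for $L<1$, the optimal residual after $N$ queries has order $1/\log N$.

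**Key words:** Hilbert space, second-order cone, complementarity, merit function, oracle complexity.

## 1 Introduction

Let $\mathcal H$ be an infinite-dimensional real Hilbert space and $e$ a unit vector. Write $x=x'+x_ee$ with $x'\perp e$. The second-order cone is $\mathbb K=\{x\mid x_e\ge\|x'\|\}$. Given $T:\mathcal H\to\mathcal H$, the problem $\mathrm{CP}(\mathbb K,T)$ asks for a point with
$$x\in\mathbb K,\qquad T(x)\in\mathbb K,\qquad\langle x,T(x)\rangle=0 .$$
With the Jordan product $x\bullet y=y_ex'+x_ey'+\langle x,y\rangle e$ and a fixed $t\in(0,2)$, put
$$\Phi_t(x,y)=\big[(x-y)^2+2t\,x\bullet y\big]^{1/2}-x-y,\qquad\Psi_t=\|\Phi_t\|^2 .$$
The merit function method replaces $\mathrm{CP}(\mathbb K,T)$ by
$$\min_{x\in\mathcal H}\ f(x):=\Psi_t(x,T(x)).\tag{1}$$
We call $f^{1/2}$ the *residual*. It vanishes exactly at the solutions.

The scalar functions $\Phi_t$ are due to Kanzow and Kleinmichel [9], and $t=1$ gives the Fischer–Burmeister function. Chen and Tseng [5] analysed the case $t=1$ on finite-dimensional second-order cones. Chiang, Pan and Chen [6] proved that $\Psi_t$ is continuously differentiable on $\mathcal H\times\mathcal H$, and that every stationary point of (1) is a solution if $T$ is monotone and $C^1$. This suggests handing (1) to a general minimization algorithm, but it gives no bound on the cost.

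Linear rates for merit function descent are known under conditions of strong monotonicity type; see [10] and its references. For merely monotone Lipschitz problems, methods that evaluate $T$ and project onto the cone attain residual $O(1/N)$ in $N$ steps, with constants independent of the dimension [2, Theorem 3.2]. The lower bounds for smooth monotone problems are polynomial: of order $1/N$ for first-order methods [13], and other powers of $N$ for higher-order methods [14]. Exponential query bounds are known for nonmonotone problems, such as nonconvex-nonconcave min-max optimization [1]. We know of no superpolynomial lower bound for (1) with smooth monotone $T$.

In this paper we prove one. For $L>0$, let $\mathcal T(L)$ be the class of monotone $C^1$ mappings $T$ such that $T$ and $DT$ are $L$-Lipschitz, $\|T(0)\|\le1$, and $\mathrm{CP}(\mathbb K,T)$ has a solution of norm at most one. A *local algorithm* produces queries $x_1,\dots,x_N$, where $x_k$ depends on a random seed and on the germs of $f$ at $x_1,\dots,x_{k-1}$. Dependence on the seed is assumed measurable, and the output counts as a query. A germ determines the value and all existing derivatives. Hence the model includes gradient, quasi-Newton, Newton and trust-region methods for $f$. It excludes methods that read $T(x)$, $\Phi_t$, or the partial gradient $\nabla_y\Psi_t$ separately.

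Theorem 5.1 shows that no local algorithm guarantees a residual below $c/\log N$ on $\mathcal T(L)$. It also shows that an algorithm confined to a ball of large radius $n$ cannot guarantee a residual below $c/\log n$ with any finite number of queries, although a solution lies in the unit ball. Theorem 5.2 matches both bounds when $L<1$. So the stationary point theorem of [6] has a dimension-free quantitative form, and for black-box minimization that form is logarithmic.

Section 2 collects estimates for $\Psi_t$. Section 3 builds a model function $F$ that is bounded away from zero. Section 4 contains the main construction: for any unit vector $\omega$ orthogonal to the data of $F$, it gives a monotone problem with a nearby solution whose merit function is a fixed multiple of $F$ near most of $\omega^\perp$. The remaining part of $\omega^\perp$ lies at the end of an exponentially long tube, behind a chain of unknown directions. Section 5 derives the complexity bounds. The chain and the adversarial choice of orthonormal vectors are standard devices, due to Nemirovski and Yudin [11] and used in a locally flat form in [12, 3].

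Throughout, $\lambda=x_e$ and $r=\|x'\|$ refer to the current point $x$. We write $L_xy=x\bullet y$, and $D$ denotes the Fréchet derivative. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $t$, and in Section 5 also on $L$.

## 2 Estimates for the Kanzow–Kleinmichel function

For $x,y\in\mathcal H$ put
$$z=\big[(x-y)^2+2t\,x\bullet y\big]^{1/2},\qquad w=w(x,y)=\frac{\Phi_t(x,y)}{2-t},\qquad a=x+w,\qquad b=y+w .$$
Let $u$ and $v$ be the gradients of $\frac12\|w\|^2$ with respect to $x$ and $y$. The function $\|w\|$ is positively homogeneous and invariant under linear isometries that fix $e$. We use the following published facts.

**Property 2.1**

**(i)** [6, Section 2] *On $\operatorname{int}\mathbb K$, $x^{1/2}=x'/(2\tau)+\tau e$, where $\tau>0$ and $2\tau^2=\lambda+\sqrt{\lambda^2-r^2}$. If $z\in\operatorname{int}\mathbb K$, then $z^{-1}\in\operatorname{int}\mathbb K$ and $L_z$ is positive definite and invertible. The vector $p=L_z^{-1}h$ satisfies $p_e=\langle z^{-1},h\rangle$ and $p'=(h'-p_ez')/z_e$.*

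**(ii)** ([6, Lemma 5.1], after [8]) *Let $z\in\operatorname{int}\mathbb K$ and $z^2-h_1^2-h_2^2\in\mathbb K$. Then $z\pm h_1\in\mathbb K$ and $L_z^2\succeq L_{h_1}^2+L_{h_2}^2$.*

**(iii)** [6, Lemma 3.2 and Theorem 4.2] *$\Psi_t$ is $C^1$, and $z\in\operatorname{int}\mathbb K$ for a dense set of pairs $(x,y)$.*

**(iv)** [4] *$\nabla\Psi_t$ is globally Lipschitz.*

Statement (iv) is proved in [4] in finite dimension. It extends to $\mathcal H$ because two pairs and $e$ lie in a five-dimensional subspace, which by reflection symmetry contains the partial gradients at both pairs.

**Lemma 2.1** *We have $a,b\in\mathbb K$, $\ a+b=z+tw$, and $2a\bullet b=tw^2$.*

**Proof.** We have
$$z^2=(x+(t-1)y)^2+t(2-t)y^2=(y+(t-1)x)^2+t(2-t)x^2.\tag{2}$$
By Property 2.1 and continuity, $\mathbb K$ contains $z\pm(x+(t-1)y)$ and $z\pm(y+(t-1)x)$. The minus signs give $(2-t)b$ and $(2-t)a$. The two identities follow from $z=x+y+(2-t)w$ and $z^2=(x+y)^2-2(2-t)x\bullet y$. $\square$

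The next lemma is needed only for the upper bound. Part (a) quantifies the argument of [6, Lemma 5.2].

**Lemma 2.2** *We have $\langle u,v\rangle\ge0$. With $J=\|z\|\langle u,v\rangle^{1/2}$,*

**(a)** *$\|u\|+\|v\|\le C\|w\|$ and $\|w\|^2\le CJ$;*

**(b)** *$|\langle a,v\rangle+\langle b,u\rangle-\langle x,y\rangle|\le C\|w\|^2$;*

**(c)** *$\|a\|\|b\|\|v\|\le\|b\|\,|\langle a,v\rangle|+C\|a\|J$.*

**Proof.** By continuity we may assume $z\in\operatorname{int}\mathbb K$. By (2), the norms of $x,y,w,a,b$ are at most $C\|z\|$. Differentiating $2a\bullet b=tw^2$ gives $b\bullet dx+a\bullet dy+z\bullet dw=0$. Hence
$$u=-b\bullet p,\qquad v=-a\bullet p,\qquad p=L_z^{-1}w .$$
The proof of Lemma 2.1 shows that $z+tw$ and $2z+t(x+y)=(2+t)z-t(2-t)w$ lie in $\mathbb K$. Pairing them with $z^{-1}$ gives $|p_e|\le C$. Property 2.1(i) then gives $\|p\|\le C$.

(a) Put $X=x\bullet p$ and $Y=y\bullet p$. By (2) and Property 2.1(ii),
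$$\Delta:=\|w\|^2-\|X+(t-1)Y\|^2-t(2-t)\|Y\|^2\ge0 .$$
Since $(2-t)u=X+(t-1)Y-w$ and $(2-t)v=Y+(t-1)X-w$, the first bound follows. Expansion gives
$$2(2-t)^2\langle u,v\rangle=t\|w-X-Y\|^2+(2-t)\Delta .$$
As $w-X-Y=(2-t)w\bullet p$, we get $\langle u,v\rangle\ge\frac t2\langle w,L_z^{-1}w\rangle^2\ge c\|w\|^4/\|z\|^2$.

(b) Lemma 2.1 gives $a^2+b^2=z^2+2t\,z\bullet w+(t^2-t)w^2$. Therefore
$$\langle a,v\rangle+\langle b,u\rangle=-\langle a^2+b^2,p\rangle=-\langle z,w\rangle+O(\|w\|^2).$$
Also $\langle x,y\rangle=\langle a-w,b-w\rangle=-\langle z,w\rangle+(1-t/2)\|w\|^2$.

(c) Put $g=a\bullet b=tw^2/2\in\mathbb K$, $\pi=a_eb_e$ and $d=(b_ea'-a_eb')/2$. Then
$$b_ea'=\tfrac12g'+d,\qquad a_eb'=\tfrac12g'-d,\qquad\pi g_e=\pi^2+\tfrac14\|g'\|^2-\|d\|^2 .$$
Since $\|d\|\le\pi$, we have $0\le\pi-\|d\|\le g_e$. Expanding the Jordan products yields
$$\pi\langle u,v\rangle=\pi\langle g,p^2\rangle+\|d\|^2\|p'\|^2-\langle d,p'\rangle^2-\tfrac14\big(\|g'\|^2\|p'\|^2-\langle g',p'\rangle^2\big).$$
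Write $d=\|d\|e_1$ with a unit vector $e_1\perp e$, and let $p_\perp=p'-\langle p',e_1\rangle e_1$. Since $\langle g,p^2\rangle\ge0$, the last identity and (a) give $\|d\|\|p_\perp\|\le CJ$.

For $\hat e=e+e_1$ we have $b_ea=\|d\|\hat e+O(\|w\|^2)$ and $\hat e\bullet p=\langle\hat e,p\rangle\hat e+p_\perp$. Consequently $-b_ev=\langle\hat e,p\rangle b_ea+O(J)$. Thus $\|b\|\operatorname{dist}(v,\mathbb Ra)\le CJ$, which implies (c). $\square$

## 3 A model merit function

In Sections 3 and 4, $n$ is an integer that is large in terms of $t$, and $\omega_1,\dots,\omega_n$ are orthonormal vectors in $e^\perp$. The symbol $c_n$ denotes a positive number depending only on $t$ and $n$. No constant depends on the choice of orthonormal vectors.

Fix a $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $0\le\zeta'\le2$. Define $\theta$ by $\theta''=\zeta$ and $\theta=0$ on $(-\infty,0]$. Since $\theta''$ is nondecreasing, for $\tau\ge0$ we have
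$$(\tau-1)_+\le\theta'(\tau)\le\tau\theta''(\tau),\qquad(\tau-1)_+^2\le2\theta(\tau)\le\tau^2,\qquad\theta'^2\le2\theta\theta''.\tag{3}$$
Fix also a $C^\infty$ function $\gamma$ with $\gamma''>0$, $\gamma(\tau)=-\log\tau$ for $\tau\ge1$, and $\gamma''(\tau)=\exp\tau$ for $\tau\le0$. Then $\gamma'<0$, and all derivatives of $\gamma$ of positive order are bounded.

Let $A=10^5$, $W=n^{12}$, $m_0=4n$, and $m_i(x)=n^2\langle x,\omega_i\rangle$ for $1\le i\le n$. Define
$$
\begin{aligned}
M(x)&=n^{-10}\sum_{i=1}^n\theta(m_{i-1}-m_i-1),\\
P(x)&=\theta(20-\lambda)+\theta(r-1)+\theta(\|x\|-W)+M(x),\\
\Gamma(x)&=\gamma(\ell(x))+AP(x),\qquad\ell(x)=\lambda-\sqrt{1+r^2}.
\end{aligned}\tag{4}
$$
The functions $M,P,\Gamma$ are convex and $C^\infty$. Put
$$G=\nabla\Gamma,\qquad|h|_x^2=D^2\Gamma(x)(h,h),\qquad\Omega=\{P\le5\}.$$
The set $\Omega$ is the tube mentioned in the introduction, and $M$ is the chain. The component of $G$ in $e^\perp$ is $\alpha x'+A\nabla M$, where
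$$\alpha(x)=\frac{|\gamma'(\ell)|}{\sqrt{1+r^2}}+A\frac{\theta'(r-1)}r+A\frac{\theta'(\|x\|-W)}{\|x\|}.$$
The argument of each term of $M$ is at most $4n+2n^2r$ and has gradient of norm at most $2n^2$. Hence
$$M\le Cn^{-5}(1+r)^2,\qquad\|\nabla M\|\le Cn^{-5}(1+r),\qquad\|D^2M\|+\|D^3M\|\le C.\tag{5}$$

**Lemma 3.1** **(a)** *On $\mathcal H$, the quantities $D^2\Gamma$, $D^3\Gamma$, $\alpha$ and $D^2\alpha$ are bounded by $C$. Moreover $|h|_x\ge c_n\|h\|$ and $|D\alpha\,h|\le C|h|_x$.*

**(b)** *On $\Omega$ we have $15\le\lambda\le W+5$, $r\le6$, $\|G\|\le C$, and*
$$|h|_x\ge c\|h\|/\lambda,\qquad(DP\,h)^2\le10D^2P(h,h),\qquad\langle G,h\rangle^2\le20A|h|_x^2 .$$

**(c)** *Let $x\in\Omega$. If $P\ge1$, then $\|G\|\ge A/20$. If $\lambda\le W-6$ or $m_n\le2$, then $\|G\|\ge1/\lambda$.*

**Proof.** (a) The upper bounds follow by differentiation from (3)–(5). We have
$$|h|_x^2\ge\gamma''(\ell)(D\ell\,h)^2+\frac{|\gamma'(\ell)|\,\|h'\|^2}{(1+r^2)^{3/2}}+AD^2P(h,h),\tag{6}$$
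and $|h_e|\le|D\ell\,h|+\|h'\|$. This gives $|h|_x\ge c_n\|h\|$ for $\|x\|\le W+2$. Outside that ball, the Hessian of $\theta(\|x\|-W)$ is at least $(W+2)^{-1}I$.

The derivative of the first term of $\alpha$ is bounded by $\gamma''(\ell)|D\ell\,h|+|\gamma'(\ell)|\|h'\|/(1+r^2)$, hence by $C|h|_x$. The other two terms have the form $A\theta'(q-q_0)/q$, with $q=r$ or $q=\|x\|$ and $q_0\ge1$. By (3), their derivatives are bounded by $A\theta''(q-q_0)|Dq\,h|\le C|h|_x$.

(b) If $\theta(\tau)\le5$, then $\tau<5$. This gives the bounds on $\lambda$, $r$ and $G$, and also $\lambda/2\le\ell\le\lambda$. The lower bound on $|h|_x$ now follows from (6). By the last inequality of (3) and Cauchy–Schwarz over the terms of $P$, we have $(DP\,h)^2\le2P\,D^2P(h,h)$. The final inequality follows from this, (6), and $\gamma'(\ell)^2=\gamma''(\ell)$.

(c) Let $\bar x=(4/n)\sum_i\omega_i$. Then $\|\bar x\|\le1$, and $P(\bar x+\tau e)=0$ for $20\le\tau\le W-1$. Each point of $\Omega$ is within distance $10$ of this segment. By convexity $\|\nabla P\|\ge P/10$ on $\Omega$, and so
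$$\|G\|\ge AP/10-3/\lambda.\tag{7}$$
This proves the first claim. If $\lambda\le W-6$, then $\|x\|\le W$, so $\langle G,e\rangle\le-1/\ell\le-1/\lambda$. If $m_n\le2$, the arguments in $M$ have mean at least $2$, so $P\ge n^{-10}/2$. For $\lambda>W-6$, (7) then gives $\|G\|\ge1/\lambda$. $\square$

Next put
$$\beta=\frac1{60\log n},\qquad\rho_0=1-\zeta(P-2),\qquad\rho=(1+\beta\Gamma)\rho_0 .$$
On $\Omega$ we have $-13\log n\le\Gamma\le5A$, so $|\beta\Gamma|\le1/4$. Thus $\rho\ge3/4$ where $P\le2$, and $\rho=0$ where $P\ge3$. By Lemma 3.1(b) and $\sqrt{40/A}=1/50$, we have on all of $\mathcal H$
$$|\rho-\rho_0|\le\tfrac14,\qquad|D\rho_0\,h|\le\tfrac1{50}\big(AD^2P(h,h)\big)^{1/2},\qquad|D\rho\,h|\le\tfrac1{20}|h|_x.\tag{8}$$

Let $0<\mu\le\beta$. This parameter will be fixed in Lemma 4.1, and the estimates of the present section are uniform in it. Define
$$E(x,y)=\frac{\|w(x,\mu y)\|^2}{2\mu^2}=\frac{\Psi_t(x,\mu y)}{2(2-t)^2\mu^2}.$$
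Adjoin to $\mathcal H$ a new unit vector $\tilde\omega\perp\mathcal H$. Evaluating $E$ in the enlarged space, we define the *model function*
$$F(x)=E\big(x,G(x)+\rho(x)\tilde\omega\big),\qquad x\in\mathcal H.\tag{9}$$
Fix a constant $B$ with $B\ge4(\|G\|+2)$ on $\Omega$.

**Lemma 3.2** *For $\lambda\ge1$, $r\le\lambda/2$ and $\|y\|\le B$,*
$$E(x,y)=\tfrac12\|y\|^2+\frac\mu\lambda\,R\Big(\frac x\lambda,y,\frac\mu\lambda\Big),$$
*where $R$ is $C^\infty$ and its derivatives of order at most three, including order zero, are bounded by $C$.*

**Proof.** Put $X=x/\lambda$ and $\tau=\mu/\lambda$. The vector $X^2$ is bounded and stays a fixed distance inside $\mathbb K$. By Property 2.1(i), $w(X,\tau y)$ is smooth in $(X,y,\tau)$ for small $|\tau|$, with bounded derivatives of each order. At $\tau=0$ we have $z=X$ and $\partial_\tau z=(t-1)y$. Taylor's formula gives $w(X,\tau y)=-\tau y+\tau^2R_1(X,y,\tau)$, where $R_1$ has bounded derivatives of each order. By homogeneity, $E=\frac12\|y-\tau R_1\|^2$. $\square$

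**Lemma 3.3** *$F\ge1/8$ on $\mathcal H$.*

**Proof.** On $\Omega$, Lemma 3.1(c) gives $\|G\|^2+\rho^2\ge9/16$, so $F\ge9/32-C\mu\ge1/8$.

Let $P(x)>5$ and $y=\mu G(x)$. Then $\rho(x)=0$, and we must show that $w=w(x,y)$ has norm at least $\mu/2$. Suppose not. By Lemma 2.1, $a,b\in\mathbb K$ and $\langle a,b\rangle=t\|w\|^2/2<\mu/2$.

If $r\ge3$, then (3) and (5) give $\langle G,x'\rangle\ge r^2$ and $\|y'\|\le C\mu r\le r$. Hence
$$\langle a,b\rangle\ge\langle a',b'\rangle\ge\mu r^2-2r\|w\|\ge6\mu,$$
a contradiction.

If $r<3$, then $\theta(20-\lambda)+\theta(\|x\|-W)>2$. Note that
$$\langle G,e\rangle=\gamma'(\ell)-A\theta'(20-\lambda)+A\theta'(\|x\|-W)\lambda/\|x\| .$$
When $\lambda\le20$, the last term is nonpositive and $\theta'(20-\lambda)\ge1$. So $y_e\le-\mu$ and $b_e<0$, which is impossible. When $\lambda>20$, we have $\theta'(\|x\|-W)\ge1$, so $y_e\ge\mu$. Then $\langle a,b\rangle\ge b_e(a_e-\|a'\|)\ge\mu/2$, again a contradiction. $\square$

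## 4 Monotone mappings with a hidden solution

Let $\omega\in\mathcal H$ be a unit vector orthogonal to $e,\omega_1,\dots,\omega_n$. The function $F$ does not depend on $\omega$. Put $\mathcal H_0=\omega^\perp$ and $\Omega_0=\Omega\cap\mathcal H_0$, and write $x=\xi+s\omega$ with $\xi\in\mathcal H_0$. The functions $\Gamma$ and $F$ are even in $s$. Moreover,
$$G(\xi)\in\mathcal H_0,\qquad DG(\xi)\omega=\alpha(\xi)\omega,\qquad F(\xi)=E(\xi,G(\xi)+\rho(\xi)\omega).\tag{10}$$
We shall extend $G+\rho\omega$ from $\mathcal H_0$ to a monotone mapping on $\mathcal H$. The first step is to choose its derivative in the direction $\omega$.

Call a smooth mapping $g$ on a subset of $\mathcal H_0$ *controlled* if
$$\|g\|+\|D^2g\|\le C,\qquad\|Dg(\xi)h\|\le C|h|_\xi\quad(h\in\mathcal H_0).$$
Since $|h|_\xi\le C\|h\|$, this property is preserved by sums, by products, and by composition with bounded mappings that have bounded first and second derivatives. By Lemma 3.1, $\alpha$ is controlled on $\mathcal H_0$, and $\xi/\lambda$, $1/\lambda$, $P$, $G$, $\beta\Gamma$, $\rho$ are controlled on $\Omega_0$. For $G$ we use $\|DG\,h\|^2\le\|DG\|\,|h|_\xi^2$.

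On $\Omega_0$, evaluate the partial gradients of $E$ at $(\xi,G+\rho\omega)$ and put
$$p=\langle\nabla_xE,\omega\rangle,\qquad q=\langle\nabla_yE,\omega\rangle,\qquad g=\langle\nabla_yE,G\rangle .$$
By Lemma 3.2 these functions are controlled, and
$$|p|\le C\mu/\lambda^2,\qquad|q-\rho|\le C\mu,\qquad g\ge\tfrac12\|G\|^2-C\mu^2/\lambda^2.\tag{11}$$
Reflection in $\mathcal H_0$ shows that $p=q=0$ where $\rho=0$. Finally, let
$$Z=\{x\mid m_n\le1\text{ or }\lambda\le W-7\}.$$

**Lemma 4.1** *There is a constant $\kappa_0\ge1$ such that, for $\mu=\beta/\kappa_0$, there are controlled functions $\eta,\sigma$ on $\mathcal H_0$ satisfying*

**(a)** *$\eta=0$ and $\sigma=\alpha$ where $P\ge4$;*

**(b)** *$p+\sigma q-\eta g=0$ on $\Omega_0\cap Z$;*

**(c)** *$\sigma\ge c_n$ and $(D\rho\,h-\eta\langle G,h\rangle)^2\le\sigma|h|_\xi^2$ for all $\xi,h\in\mathcal H_0$.*

**Proof.** Where $P\le2$, we have $1/2\le q\le2$, and we define
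$$\sigma_1=\frac{\beta g-p}q+W^{-2}\zeta(m_n-1)\zeta(\lambda-W+7).$$
The last term vanishes on $Z$. Its first and second derivatives are bounded by $Cn^4W^{-2}\le C/\lambda$, so $\sigma_1$ is controlled. By (11),
$$\beta g-p\ge\tfrac12\beta\|G\|^2-C_0\mu/\lambda^2,$$
with $C_0$ independent of $\mu$. Take $\kappa_0=2C_0+2$. If $\lambda\le W-6$ or $m_n\le2$, Lemma 3.1(c) gives $\beta g-p\ge\mu/\lambda^2$. Otherwise $\sigma_1\ge W^{-2}-2C_0\mu/\lambda^2\ge W^{-2}/2$. Thus $\sigma_1\ge c_n$.

Where $P\ge1$, define
$$\sigma_2=1+\zeta(P-3)(\alpha-1),\qquad\eta_2=(p+q)/g,$$
with $\eta_2=0$ outside $\Omega_0$. On $\{1\le P\le5\}$ we have $g\ge A^2/1600$ and $|p+q|\le2$. Also $\eta_2=0$ where $P\ge3$. Hence both functions are controlled, and $|\eta_2|\le3200/A^2$. By Lemma 3.1(b), on $\{1\le P\le5\}$,
$$(\beta+|\eta_2|)\,|\langle G,h\rangle|\le\tfrac12|h|_\xi.\tag{12}$$
Furthermore $\sigma_2\ge c_n$, because $\alpha(\xi)=|\omega|_\xi^2$.

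With $j=\zeta(P-1)$, set
$$(\eta,\sigma)=(1-j)(\beta,\sigma_1)+j(\eta_2,\sigma_2).$$
Part (a) and the bound $\sigma\ge c_n$ are clear. Each of the two pairs satisfies the affine equation in (b) where it is used, so (b) holds.

Where $P\le2$, we have $D\rho\,h=\beta\langle G,h\rangle$. By (12), the square in (c) is then at most $j^2|h|_\xi^2$, while $\sigma\ge j$. Where $2\le P\le3$, we have $\sigma=1$, and (c) follows from (8) and (12). Where $P\ge3$, the square is zero. $\square$

From now on $\mu=\beta/\kappa_0$. Fix a $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**Lemma 4.2** *There are a constant $s_0\in(0,\frac18]$ and a monotone $C^\infty$ mapping $Y_1:\mathcal H\to\mathcal H$ with $\|DY_1\|+\|D^2Y_1\|\le C$ such that*

**(a)** *on $\mathcal H_0$, $Y_1=G+\rho\omega$ and $\partial_sY_1=\sigma\omega-\eta G$;*

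**(b)** *$\langle DY_1(x)h,h\rangle\ge c_n\|h\|^2$ for $|s|\le s_0/2$ and $h\in\mathcal H$;*

**(c)** *$Y_1$ has a zero $x^*\in\mathbb K$ with $\|x^*\|\le200$ and $\langle x^*,\omega\rangle\le-21$.*

**Proof.** Choose $\gamma_0$ with $\gamma_0'(\tau)=(1-\zeta(\tau-1))\gamma'(\tau)$. It is convex, nonincreasing, and constant on $[2,\infty)$. Put $\Gamma_0=\gamma_0\circ\ell+AP$ and $G_0=\nabla\Gamma_0$. Then $D^2\Gamma_0\succeq AD^2P$. The difference $G-G_0=\zeta(\ell-1)\gamma'(\ell)\nabla\ell$ is bounded together with its first two derivatives. By (6), $|\langle G-G_0,h\rangle|\le|h|_x$.

Define
$$\nu(s)=\zeta\Big(\frac{s+21}{20}\Big),\qquad\chi(s)=s\,\vartheta(s/s_0),\qquad\varphi(s)=\frac{\nu(s)^2-1}4+\int_0^s\psi,$$
where $s_0\le1/8$ and the function $\psi$ are chosen below. Set
$$Y_1(\xi+s\omega)=\nu^2(G+\rho\omega)+(1-\nu^2)(G_0+\rho_0\omega)+\varphi\,\omega+\chi\,(\sigma\omega-\eta G).\tag{13}$$
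Here $\nu,\varphi,\chi$ are evaluated at $s$, and the other functions at $\xi$. For $h\in\mathcal H_0$ and $\dot s\in\mathbb R$, let
$$Q=\langle DY_1(x)(h+\dot s\omega),h+\dot s\omega\rangle .$$

*Case 1: $|s|\le s_0$.* Here $\nu=1$, and
$$Q=|h|_\xi^2+\dot s\big(D\rho\,h-\chi'\eta\langle G,h\rangle\big)+\dot s^2(\chi'\sigma+\psi)+\chi\big(\dot s\,D\sigma\,h-(D\eta\,h)\langle G,h\rangle-\eta|h|_\xi^2\big).$$
We have $|\chi|\le|s|$ and $|\chi'|\le C$, independently of $s_0$. The functions $\sigma,\eta$ are controlled, and $\eta$ is supported in $\Omega_0$. So, once $s_0$ is below a fixed constant, the last term is at least
$$-C|s|\big(|\dot s||h|_\xi+|h|_\xi^2\big)\ge-\tfrac14|h|_\xi^2-Cs^2\dot s^2 .$$
For $|s|\le s_0/2$ we have $\chi'=1$, and Lemma 4.1(c) bounds the second term below by $-\frac12|h|_\xi^2-\frac12\sigma\dot s^2$. For all $|s|\le s_0$, the second term is at least $-C|\dot s||h|_\xi$. Hence there is $C_1\ge1$, independent of $s_0$ and $\psi$, such that
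$$
\begin{aligned}
Q&\ge\tfrac14|h|_\xi^2+\big(\tfrac12\sigma+\psi-C_1s^2\big)\dot s^2&&(|s|\le s_0/2),\\
Q&\ge(\psi-C_1)\dot s^2&&(s_0/2\le|s|\le s_0).
\end{aligned}
$$
Now fix such an $s_0\le1/(8C_1)$. Choose an even $C^\infty$ function $\psi$ with $0\le\psi\le C_1$ and $\psi(0)=0$ such that

- $\psi\ge C_1s^2$ on $[0,s_0/2]$, and $\psi=C_1$ on $[s_0/2,s_0]$;
- $\psi\ge1/64$ on $[s_0,2s_0]$, and $\psi=1/64$ on $[2s_0,\infty)$.

Then $Q\ge0$ in Case 1, and (b) holds.

*Case 2: $|s|\ge s_0$.* Put $\Theta^2=\nu^2|h|_\xi^2+(1-\nu^2)D^2\Gamma_0(h,h)$ with $\Theta\ge0$. Then
$$Q=\Theta^2+\dot s\big[2\nu\nu'\langle G-G_0,h\rangle+\nu^2D\rho\,h+(1-\nu^2)D\rho_0\,h\big]+\dot s^2\big[(\nu^2)'(\rho-\rho_0+\tfrac14)+\psi\big].$$
Since $0\le\nu'\le1/10$, (8) bounds the first bracket in absolute value by $\Theta/5+\Theta/20=\Theta/4$. The second bracket is at least $1/64$. Thus $Q\ge(\Theta-|\dot s|/8)^2\ge0$.

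So $Y_1$ is monotone. The derivative bounds follow from (13), and (a) follows from $\varphi(0)=\varphi'(0)=0$.

Finally,
$$\varphi(-21)\ge-\tfrac14-\tfrac{21}{64}-2s_0C_1>-1\qquad\text{and}\qquad\varphi(-85)\le-1 .$$
Choose $s^*\in[-85,-21]$ with $\varphi(s^*)=-1$. At $\xi^*=100e+\bar x$ we have $P=0$ and $\ell\ge2$, so $G_0=0$ and $\rho_0=1$. Since $\nu(s^*)=0$, the point $x^*=\xi^*+s^*\omega$ satisfies (c). $\square$

By Lemma 4.1(b), $E(x,Y_1(x))$ agrees with $F$ to first order on $\Omega_0\cap Z$. A correction in a thin layer makes the agreement exact.

**Proposition 4.1** *There is $\delta\in(0,n^{-2})$, depending only on $t$ and $n$, with the following property. For each orthonormal system $\omega_1,\dots,\omega_n,\omega$ in $e^\perp$, there is a monotone $C^\infty$ mapping $Y$ such that $\|Y(0)\|+\|DY\|+\|D^2Y\|\le C$, $Y$ has a zero in $\mathbb K$ of norm at most $200$, and $E(x,Y(x))=F(x)$ on the open set*
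$$U=\{x\mid|\langle x,\omega\rangle|<\delta/2\}\cap\{x\mid m_n<\tfrac12\text{ or }\lambda<W-8\}.$$

**Proof.** For $|s|<n^{-2}$ put
$$Y_2(x)=G(x)+\rho(\xi)\omega+s\big[(\sigma(\xi)-\alpha(\xi))\omega-\eta(\xi)G(\xi)\big].$$
Its first two derivatives are bounded by $C$. By (10) and Lemma 4.2(a), $Y_2-Y_1$ vanishes on $\mathcal H_0$ together with its derivative. Consider the equation
$$E\big(x,(1+k)Y_2(x)\big)=F(x),\qquad|k|\le\tfrac12,\tag{14}$$
for a scalar $k$.

Suppose $P(\xi)<5$. Then $r\le\lambda/2$ and $\frac12\le\|Y_2(x)\|\le B/2$. By Lemma 3.2, the first two derivatives of both sides of (14) in $(x,k)$ are bounded by $C$. The $k$-derivative of the left side is
$$(1+k)\|Y_2\|^2+O(\mu)\ge\tfrac1{16}.$$
At $k=0$ the two sides differ by at most $C|s|\le Cn^{-2}$, by (10). Hence (14) has a unique solution $k(x)$. It is $C^\infty$ and vanishes on $\mathcal H_0$, and implicit differentiation gives $\|Dk\|+\|D^2k\|\le C$.

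If $P(\xi)\ge4$, then $Y_2(x)=G(x)$. Also $\rho(x)=0$, because $P(x)\ge P(\xi)$. So $k=0$ solves (14) there, and $k$ extends by zero to the whole layer.

On $\Omega_0\cap Z$, Lemma 4.1(b) gives
$$\partial_s\big[E(x,Y_2(x))\big]=p+\sigma q-\eta g=0=\partial_sF .$$
Therefore $Dk=0$ on $\mathcal H_0\cap Z$. Membership in $Z$ does not depend on $s$, so $|k|\le Cs^2$ and $\|Dk\|\le C|s|$ on $Z$.

Put
$$\zeta_*=1-\zeta(2m_n-1)\zeta(\lambda-W+8),\qquad\Delta=Y_2-Y_1+\zeta_*kY_2 .$$
The function $\zeta_*$ vanishes outside $Z$, and $\|D\zeta_*\|\le Cn^2$, $\|D^2\zeta_*\|\le Cn^4$. Hence, for $|s|<n^{-2}$,
$$\|\Delta\|\le Cs^2,\qquad\|D\Delta\|\le C|s|,\qquad\|D^2\Delta\|\le C .$$
For $\delta<\min\{n^{-2},s_0/2\}$ define $Y=Y_1+\vartheta(s/\delta)\Delta$. The added term is supported in $|s|\le\delta$. Its first derivative is bounded by $C\delta$ and its second by $C$, with $C$ independent of $\delta$. By Lemma 4.2(b), $Y$ is monotone when $\delta$ is small in terms of $t$ and $n$.

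The zero $x^*$ is unaffected, and $Y(0)=G(0)$ is bounded. On $U$ we have $Y=(1+k)Y_2$, so (14) completes the proof. $\square$

## 5 Complexity bounds

We can now prove the lower bound.

**Theorem 5.1** *Let $\mathcal H$ be infinite-dimensional, $0<t<2$ and $L>0$. There are $c>0$ and $n_0$, depending only on $t$ and $L$, with the following property. Let $n\ge n_0$ and $0<\pi<1$, and let a local algorithm with any finite number $N$ of queries be given. Then there is a $C^\infty$ mapping $T\in\mathcal T(L)$ such that, with probability at least $\pi$,*
$$f(x_k)^{1/2}\ge\frac c{\log n}$$
*for every $k\le N$ that satisfies $k\le n$ or $\max_{j\le k}\|x_j\|\le n$.*

**Proof.** For an orthonormal system to be chosen, let $Y$ be given by Proposition 4.1, and put
$$T(x)=\frac\mu{200}Y(200x).$$
Since $\mu=1/(60\kappa_0\log n)$, we have $T\in\mathcal T(L)$ for large $n$. Let $\Lambda=2(2-t)^2\mu^2/200^2$. By homogeneity and Lemma 3.3,
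$$f(x)=\Lambda F(200x)\ge\Lambda/8\qquad\text{whenever }200x\in U.\tag{15}$$

We may assume $N\ge n$. For $k\le n$, let $F_k$ be defined as $F$ is, with the sum in $M$ restricted to $i\le k$. It depends only on $\omega_1,\dots,\omega_k$. For $k>n$ put $F_k=F$. Simulate the algorithm, answering its $k$th query $\tilde x_k$ with the germ of $\Lambda F_k(200\,\cdot)$.

We select the vectors during this simulation, as distinct members of a fixed orthonormal sequence in $e^\perp$. Once $\omega_1,\dots,\omega_{i-1}$ are fixed, the points $\tilde x_1,\dots,\tilde x_i$ are functions of the seed alone. The orthonormal sequence tends weakly to zero. So we can choose $\omega_i$, independently of the seed, such that
$$|\langle200\tilde x_k,\omega_i\rangle|<\delta/2\qquad\text{for all }k\le i,$$
except with probability at most $(1-\pi)/(n+1)$. After $\omega_n$ is fixed, all $N$ simulated queries are functions of the seed. Choose $\omega$ in the same way for all of them. With probability at least $\pi$, all these inequalities hold. We work on this event.

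Let $k\le n$. At $200\tilde x_k$ we have $|m_i|<1/2$ for $k\le i\le n$. Hence this point lies in $U$, and the terms of $M$ with $i>k$ vanish near it. By (15), the simulated answer is the germ of $f$. If $k>n$ and $\|\tilde x_k\|\le n$, then $200\tilde x_k\in U$ because $200n<W-8$, and the answer is again the germ of $f$.

By induction, the true and simulated runs coincide up to each index $k$ described in the theorem. Now (15) gives $f(x_k)^{1/2}\ge(2-t)\mu/400$. $\square$

For a deterministic algorithm with $n$ queries, each new vector can be chosen exactly orthogonal to the queries made so far. The bound $c/\log n$ therefore already holds in dimension $2n+2$.

We turn to the upper bound. Put $\varrho(x)=\|w(x,T(x))\|=f(x)^{1/2}/(2-t)$. Where $\varrho>0$,
$$\varrho\nabla\varrho=u+DT(x)^*v,\tag{16}$$
with $u,v$ evaluated at $(x,T(x))$. For $T\in\mathcal T(L)$, Lemma 2.2(a) shows that $\varrho$ is $C$-Lipschitz. In particular $\varrho(0)\le C$. For $\kappa>0$ define
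$$V(x)=-\frac1{\varrho(x)}+\kappa\log(1+\|x\|^2).$$
Its gradient can be computed from $f(x)$ and $\nabla f(x)$.

**Lemma 5.1** *Let $0<L<1$. There is $\kappa\in(0,1]$, depending only on $t$ and $L$, such that for every $T\in\mathcal T(L)$,*
$$\|\nabla V(x)\|>\frac\kappa{1+\|x\|^2}\qquad\text{whenever }0<\varrho(x)\le\varrho(0).$$

**Proof.** Use the notation of Section 2 with $y=T(x)$, and put $S=1+\|x\|^2$. We have
$$\varrho\le C,\qquad\|b\|\le L\|a\|+C,\qquad\|b\|+\|z\|\le C\sqrt S .$$
Suppose the inequality fails for some $\kappa\le1$. By (16),
$$\big\|u+DT(x)^*v+2\kappa\varrho^3x/S\big\|\le\kappa\varrho^3/S.\tag{17}$$
Hence $\|u\|\le L\|v\|+3\varrho^3/\sqrt S$.

Let $x^*$ be a solution with $\|x^*\|\le1$, and let $y^*=T(x^*)$, so that $\|y^*\|\le2$. Monotonicity and Lemma 2.1 give
$$\langle x,y\rangle\ge\langle a-w,y^*\rangle+\langle x^*,b-w\rangle\ge-3\varrho .$$
Put $X=-\langle a,v\rangle$. By Lemma 2.2(b),
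$$X\le\|b\|\|u\|+C\varrho\le L\|b\|\|v\|+C\varrho .$$
If $X>0$, then Lemma 2.2(c) and $X\le\|a\|\|v\|$ give
$$\|b\|\|v\|\le\frac{\|b\|}{\|a\|}X+CJ\le LX+C\varrho+CJ .$$
Since $L<1$, it follows in all cases that $X\le C(\varrho+J)$. Thus $-\langle x,v\rangle=X+\langle w,v\rangle\le C(\varrho+J)$.

Pair the vector in (17) with $v$ and use $\langle v,DT(x)v\rangle\ge0$. Since $\varrho^2\le CJ$ and $\varrho\le C$, we obtain
$$\frac{cJ^2}S\le\langle u,v\rangle\le\frac{C\kappa\varrho^3(\varrho+J)}S\le\frac{C\kappa J^2}S .$$
Here $J>0$, and the constants do not depend on $\kappa$. This is impossible for small $\kappa$. $\square$

**Theorem 5.2** *Let $0<t<2$ and $0<L<1$, and take $\kappa$ from Lemma 5.1. There are $c_0,C>0$, depending only on $t$ and $L$, such that for every $T\in\mathcal T(L)$ and $0<\varepsilon\le1$ the iteration*
$$x_1=0,\qquad x_{k+1}=x_k-c_0\varepsilon^4\nabla V(x_k),$$
*stopped as soon as $\varrho(x_k)\le\varepsilon$, ends within $\exp(C/\varepsilon)$ steps. All its iterates have norm at most $\exp(C/\varepsilon)$.*

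**Proof.** Suppose $\varrho(x_k)>\varepsilon$ and, inductively, $V(x_k)\le V(0)$. Then
$$\varrho(x_k)\le\varrho(0),\qquad-1/\varepsilon<V(x_k)<0,\qquad1+\|x_k\|^2\le\exp\big(1/(\kappa\varepsilon)\big).$$
On a ball of radius $c\varepsilon$ about $x_k$ we have $\varepsilon/2\le\varrho\le C$. There the right side of (16) is $C$-Lipschitz, by Property 2.1(iv), and bounded by $C\varrho$. So on this ball $\nabla V$ is bounded by $C\varepsilon^{-2}$ and is $C\varepsilon^{-4}$-Lipschitz.

For small $c_0$, the step stays in the ball. The descent inequality and Lemma 5.1 give
$$V(x_k)-V(x_{k+1})\ge\tfrac12c_0\varepsilon^4\|\nabla V(x_k)\|^2\ge c\,\varepsilon^4\exp\big(-2/(\kappa\varepsilon)\big).$$
Before termination, $V$ stays in an interval of length $1/\varepsilon$. Both assertions follow. $\square$

Take $n=\max\{N,n_0\}$ in Theorem 5.1 and $\varepsilon$ of order $1/\log N$ in Theorem 5.2. For bounded $N$, use $\varrho(0)\le C$. This gives the following result.

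**Corollary 5.1** *Let $\mathcal H$ be infinite-dimensional, $0<t<2$ and $0<L<1$. For all $N\ge2$,*
$$\frac c{\log N}\le\inf\ \sup_{T\in\mathcal T(L)}\mathbb E\min_{k\le N}\|\Phi_t(x_k,T(x_k))\|\le\frac C{\log N},$$
*where the infimum is over local algorithms with $N$ queries. The upper bound is attained by a deterministic first-order method. The lower bound holds for every $L>0$.*

## 6 Conclusions

For monotone SOCCPs, the merit functions of [6] have no spurious stationary points. Nevertheless, in infinite dimension their black-box minimization on $\mathcal T(L)$, $0<L<1$, costs $\exp(\Theta(1/\varepsilon))$ queries in the worst case. A method with a polynomial guarantee on this class must use more than local information on $f$, for example the values of $T$.

Three questions remain open. First, we have not determined the constant in the exponent. Second, the upper bound is proved only for $L<1$. Any $T\in\mathcal T(L)$ can be scaled into that range without changing the solutions, but the scaling changes $f$. Third, our construction does not cover merit functions that contain an additional penalty on $\langle x,y\rangle$, such as the Yamashita–Fukushima function suggested in [6, Section 6]; see [7] for general background on merit functions.
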